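# Innovation Coding: Near-Bayes Denoising of Log-Concave Data in Polynomial Time, at Fixed Accuracy and Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse code shrinkage treats each component of an orthogonal transform separately, because the multivariate score function appears too hard to estimate. We show that this restriction can be removed for a large class of data. Suppose that a zero-mean log-concave vector in $n$ dimensions is observed in white gaussian noise of known variance. Fix an accuracy and a bound on the signal-to-noise ratio, measured by the Poincaré constant. We prove that a denoiser whose mean-square error per component is within that accuracy of the Bayes error can be learned from noisy samples alone, in time polynomial in $n$. This covers Laplace sources mixed by any matrix of bounded norm, however overcomplete or coherent. The exponent of the polynomial depends on the two fixed parameters and is large. The method learns a code whose low-order moments are nearly gaussian. Its analysis rests on a new inequality, which transfers polynomial approximations of Lipschitz maps from the gaussian distribution to such a code.

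## 1 Introduction

Denoising is the estimation of an $n$-dimensional random vector $x$ from an observation

$$y=x+\nu, \tag{1}$$

where $\nu$ is independent gaussian noise of covariance $\sigma^2I$. The smallest mean-square error is attained by the Bayes denoiser $m(y)=E\{x\mid y\}$. It equals $y+\sigma^2\nabla\log p(y)$, where $p$ is the density of $y$. Optimal denoising thus amounts to estimating a score function in $n$ dimensions.

Hyvärinen (1999) considered multivariate denoising, but set it aside for lack of useful approximations of the multivariate score. His sparse code shrinkage instead applies scalar estimators in an orthogonal basis, which is learned from noise-free data. He left more general transformations, and learning from noisy data, to later research. Behind both lies the question of whether the full multivariate denoiser can be learned efficiently. The question already arises for the standard sparse coding model $x=As$, with Laplace sources $s$ and an overcomplete matrix $A$ (Lewicki and Olshausen, 1998).

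Three lines of work bear on it. Nonparametric empirical Bayes methods need few assumptions, but their guarantees deteriorate exponentially with the dimension (Saha and Guntuboyina, 2020). Provable algorithms for independent component analysis (ICA) recover $A$, and therefore need nondegeneracy conditions (Arora et al., 2012; Goyal et al., 2014). Closest to this paper is regression on polynomials of low degree (Bizeul and Klartag, 2025; Chandrasekaran et al., 2026). It was recently proved that under *strongly* log-concave distributions, polynomials approximate Lipschitz functions at a rate independent of the dimension (arXiv:2612.44755; arXiv:2612.27425, Theorem 40). This applies to the Bayes denoiser of such data. Strong log-concavity, however, forces tails at least as light as the gaussian, and so excludes Laplace sources. For these, the dimension-free approximation theorem is false (Section 5.2).

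Here we give a polynomial-time method for all log-concave data, at fixed signal-to-noise ratio and fixed error per component. To our knowledge this is new even for $x=As$ with Laplace sources and general $A$ of bounded norm. The method uses polynomials of a learned code. We reveal the observation gradually, predict each increment from the past, and keep the prediction errors, or innovations. Regression makes the low-order moments of this code nearly gaussian, *whether or not the predictions are accurate*. We show that polynomials of such a code can represent the next prediction, with an error that is linear in the earlier errors.

Section 2 states the assumptions and the main theorem. Section 3 constructs the code and states the transfer inequality, and Section 4 summarizes the algorithm. Related methods and limitations are discussed in Section 5, and Section 6 concludes. The proofs are in the appendices.

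## 2 Bayes Denoising of Multivariate Nongaussian Data

### 2.1 Data model

The Poincaré constant $C_P(y)$ is the least $c$ such that $\operatorname{Var}f(y)\le c\,E|\nabla f(y)|^2$ for all smooth $f$. We denote by $g$ a standard gaussian vector of the appropriate dimension, independent of the data. We assume that $Ex=0$, that $\sigma$ is known, and that the following hold for given constants $\beta\ge1$ and $\Lambda\ge0$.

**(A1)** $C_P(y)\le\beta\sigma^2$.

**(A2)** For every noise variance $\tau\ge\sigma^2$ and every observed value,
$$\operatorname{Cov}(x\mid x+\sqrt\tau\,g)\preceq(\tau+\Lambda\sigma^2)I .$$

**Example 1** Let $x$ be log-concave. The Brascamp–Lieb inequality gives (A2) with $\Lambda=0$, and (A1) holds with $\beta=1+C_P(x)/\sigma^2$. According to a recent preprint on the Kannan–Lovász–Simonovits conjecture, $C_P(x)$ is at most a universal constant times the largest eigenvalue of $\operatorname{Cov}x$ (Balasubramanian and Kasiviswanathan, 2026). This makes $\beta$ an ordinary signal-to-noise ratio. Our proofs do not use that result.

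**Example 2** Let $x=As$, with any number of independent, zero-mean, log-concave sources of variance at most one. Each source has Poincaré constant at most 12 (Bobkov, 1999). By tensorization we may take $\beta=1+12\|A\|_{\rm op}^2/\sigma^2$, and again $\Lambda=0$. No other condition on $A$ is needed.

**Example 3** Suppose that, in some unknown orthonormal basis, $x$ consists of independent groups of components, each of Euclidean norm at most $R$. Within a group the distribution is arbitrary, and may have an atom at zero. The posterior factorizes over the groups, so (A2) holds with $\Lambda=R^2/\sigma^2$. Assumption (A1) holds with $\beta=\exp(4R^2/\sigma^2)$ (Bardet et al., 2018).

### 2.2 Main result

We count arithmetic operations on real numbers, and allow the algorithm to draw gaussian random numbers. Denote by $W_2$ the quadratic Wasserstein distance and by $\mathrm{KL}$ the Kullback–Leibler divergence between the distributions of two random vectors.

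**Theorem 1** *For every $\varepsilon>0$, $\beta$ and $\Lambda$ there are a constant $C_0$ and an algorithm with the following property. Let $x$ be any zero-mean vector in $\mathbb R^n$ satisfying (A1) and (A2). The algorithm is given $\sigma$ and at most $C_0n^{C_0}$ independent copies of $y$, and uses at most $C_0n^{C_0}$ operations. It returns a randomized encoder $y\mapsto Z\in\mathbb R^N$, with $N\le C_0n$, and a polynomial decoder $D:\mathbb R^N\to\mathbb R^n$. Both can be evaluated in $C_0n^{C_0}$ operations. With probability at least $0.99$ over the training, a new observation satisfies*

$$E|D(Z)-x|^2\le E|m(y)-x|^2+\varepsilon\sigma^2n, \tag{2}$$

$$\mathrm{KL}(Z\,\|\,g)\le\varepsilon n, \tag{3}$$

$$W_2^2\big(D(g),m(y)\big)\le\varepsilon\sigma^2n. \tag{4}$$

By (2), the denoiser is nearly optimal among all estimators, including those that know the distribution. By (3), the mutual information between the components of the code is at most $\varepsilon n$, so the method also performs redundancy reduction. By (4), the decoder is a generative model, which has the following consequence.

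**Corollary 1** *Fix $\varepsilon>0$. Given samples of any zero-mean log-concave $x\in\mathbb R^n$ with $C_P(x)\le1$, one can compute, in time polynomial in $n$, a polynomial map $D$ such that $W_2^2(D(g),x)\le\varepsilon n$ with probability at least $0.99$.*

Indeed, add noise of variance $\sigma^2=\varepsilon/4$ and apply Theorem 1 with accuracy 1. Since $E|m(y)-x|^2\le\sigma^2n$, the claim follows from (4) and the triangle inequality.

### 2.3 Revealing the observation gradually

From now on we rescale so that $\sigma=1$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor. For a random vector $U$ we write

$$\|U\|=\big(E|U|^2/n\big)^{1/2}.$$

Draw a Brownian motion $B'$ in $\mathbb R^n$ and put

$$\theta_t=ty+B'_t-tB'_1,\qquad 0\le t\le1. \tag{5}$$

Then $\theta_1=y$, and $\theta_t=tx+B_t$, where $B$ is a Brownian motion independent of $x$. Let $\mathcal F_t$ be the history of $\theta$ up to time $t$, and let

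$$m_t=E\{x\mid\mathcal F_t\}=m(t,\theta_t).$$

This is the Bayes denoiser at noise variance $1/t$. In particular, $m_0=0$ and $m_1=m(y)$.

We use three standard facts of nonlinear filtering (Liptser and Shiryaev, 2001; Klartag and Putterman, 2021):

- The process $W_t=\theta_t-\int_0^tm_u\,du$ is an $\mathcal F_t$-Brownian motion.
- The Jacobian of $m(t,\cdot)$ is the posterior covariance $\Sigma(t,\cdot)$.
- $dm_t=\Sigma(t,\theta_t)\,dW_t$.

Assumption (A2) says that $0\preceq\Sigma\preceq(1/t+\Lambda)I$. Hence

$$\|m_t-m_u\|^2\le(1+\Lambda)^2(1/u-1/t),\qquad 0<u\le t\le1. \tag{6}$$

Noise-free data is not needed to learn $m_t$, because

$$Y_t=\frac{y-\theta_t}{1-t}\quad\text{satisfies}\quad E\{Y_t\mid\mathcal F_t\}=m_t,\qquad t<1. \tag{7}$$

At high noise levels, polynomials of $\theta_t$ are accurate. The following is proved in Appendix A.

**Lemma 1** *Assume (A1). For every integer $r\ge0$ and every $0<t\le1$, the least-squares polynomial approximation $q_t$ of degree at most $r$ satisfies*
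$$\|m_t-q_t(\theta_t)\|\le C(r,\beta)\,t^{(r+1)/2}.$$
*In particular, $\|m_t\|\le C(\beta)\sqrt t$.*

The constant grows quickly with $r$, so the lemma is of no use near $t=1$. It serves to start the recursion.

## 3 Finding the Coding Transformation

### 3.1 The innovation code

Choose a small $t_0>0$ and a geometric grid

$$t_l=t_0(1+\delta)^l,\quad 0\le l\le L+1,\qquad t_{L+1}=1,$$

where $L$ is so large that $\delta\le t_0^2$. Put $t_{-1}=0$, $I_l=[t_{l-1},t_l)$ and $\Delta_l=t_l-t_{l-1}$.

Given a prediction $\hat m_t$ computed from the past, define

$$\xi_t=\theta_t-\int_0^t\hat m_u\,du,\qquad Z_l(t)=\frac{\xi_{\min(t,t_l)}-\xi_{\min(t,t_{l-1})}}{\sqrt{\Delta_l}},\quad 0\le l\le L. \tag{8}$$

The running code is $Z(t)=(Z_0(t),\dots,Z_L(t))$, and the final code is $Z=Z(t_L)$. In terms of the prediction error $v_t=m_t-\hat m_t$, we have

$$d\xi_t=dW_t+v_t\,dt. \tag{9}$$

A perfect prediction would thus give a standard gaussian code.

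### 3.2 Estimating the prediction

Let $b=n+b_0$ and $\mu=b^{-c_1}$, where $b_0$ and $c_1$ are constants. Refine the grid on $[0,t_L]$ to mesh at most $\mu$. At a point $u$ of the fine grid, let $\phi_u$ be the vector of all monomials of degree at most $K$ in $(Z(u),\theta_u)$. Until the next fine grid point, we use the prediction

$$\hat m_t=\pi(G_u\phi_u), \tag{10}$$

where $\pi$ is the projection on the ball of radius $b$ centered at zero.

The map $\pi$ is the gradient of a convex function $\Psi$, the Huber function. The matrices $G_u$ are estimated in the order of increasing $u$, each on a new batch of samples, by minimizing

$$\hat E\{\Psi(G\phi_u)-Y_u^TG\phi_u\}+\frac\mu2|G|^2. \tag{11}$$

Here $\hat E$ is the sample average. The problem is strongly convex.

Below, $O(1)$ denotes an exponent that does not depend on $n$, $b_0$ or $c_1$. The following is proved in Appendix B.

**Lemma 2** *Assume (A1), and fix the coarse grid, $K$ and $c_1\ge1$. If $b_0$ is large enough, the estimation can be carried out with $(b/\mu)^{O(1)}$ samples and operations so that, with probability at least $0.995$, the following hold.*

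*(a) For every fine grid point $u<t_L$ and every matrix $G'$,*
$$\|v_u\|\le\|m_u-G'\phi_u\|+\sqrt{2\mu}\,(1+|G'|).$$

*(b) Every moment of $Z$ of degree at most $K$ differs from the corresponding standard gaussian moment by at most $b^{O(1)}\sqrt\mu$.*

### 3.3 Polynomials of a code with gaussian moments

The code need not be close to gaussian in total variation, since its divergence from the gaussian may be proportional to $n$. A polynomial that is a good approximation under the gaussian distribution could therefore be a poor one for the code. The next theorem, proved in Appendix C, shows that matching moments limits the loss.

**Theorem 2** *Let $\lambda_0,\dots,\lambda_L>0$ and $\eta>0$. There are integers $k$, $K$ and $C$, depending only on these numbers, with the following property. For every $n$ and every $C^1$ map $F:(\mathbb R^n)^{L+1}\to\mathbb R^n$ that is $\lambda_i$-Lipschitz in its $i$-th argument, there is a polynomial map $P$ of degree at most $k$ such that $\|F(g)-P(g)\|\le\eta$ and*

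$$\boxed{\;\|F(Z)-P(Z)\|\le2\eta+3\sum_{i=0}^L\lambda_i\sqrt{2\kappa_i/n}+Cn^C\sqrt\zeta\;} \tag{12}$$

*for every random vector $Z=(Z_0,\dots,Z_L)$ with finite moments whose moments of degree at most $K$ are within $\zeta$ of those of $g$. Here $\kappa_i$ is the expected divergence of the conditional distribution of $Z_i$, given $Z_0,\dots,Z_{i-1}$, from the standard gaussian.*

The essential point is that the factor 3 does not depend on $\eta$. We can raise the degree to reduce the approximation error without becoming more sensitive to the divergences $\kappa_i$.

## 4 Denoising by Innovation Coding

The algorithm of Theorem 1 is as follows.

1. Choose $t_0$, $L$, $k$, $K$, $c_1$ and $b_0$, in this order, as in Appendix D. They depend only on $\varepsilon$, $\beta$ and $\Lambda$.

2. For each fine grid point $u<t_L$ in turn, take a new batch of noisy samples. Generate their paths by (5), and compute their running codes by (8) and (10), using the matrices already found. Obtain $G_u$ by minimizing (11).

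3. Let $h(z)$ be the vector of orthonormal Hermite polynomials of degree at most $k$. On a final batch, compute
$$\hat G=\hat E\{Y_{t_L}h(Z)^T\},\qquad D(z)=\hat Gh(z). \tag{13}$$

4. To denoise a new observation $y$, generate its path, compute its code $Z$, and return $D(Z)$.

The proof in Appendix D compares two powers of $t$. The ideal prediction is close to a Lipschitz function of the innovations. Its sensitivity to the innovation at time $u$ is at most $M/u$, where $M$ depends only on $\Lambda$. Theorem 2 and Lemma 2 then give a discrete version of

$$\|v_t\|\le4M\int_0^t\|v_u\|\,\frac{du}u+\text{a small term}.$$

An error present at time $t$ is thus amplified by at most $t^{-4M}$. By Lemma 1, the error at a small time $t$ can be made of order $t^{4M+1}$.

## 5 Discussion

### 5.1 Comparison with sparse code shrinkage

The method differs from that of Hyvärinen (1999) in the following ways.

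1. It is trained on noisy data, and estimates neither a basis nor a source density. It therefore applies when the mixing matrix is not identifiable.

2. Its benchmark is the Bayes error of the joint distribution, and not the best componentwise error.

3. It covers the Laplace density and the moderately sparse family of that paper, under any mixing of bounded norm. It does not cover the family with polynomial tails, since (A1) implies exponential tails.

4. It is far more expensive. The exponent $C_0$ grows rapidly as $\varepsilon$ decreases or $\beta$ and $\Lambda$ increase, and we have not optimized it. We make no claim of practicality and report no simulations.

The guarantee concerns the average over the $n$ components. It does not give a small error in every direction.

### 5.2 Connection to polynomial approximation

Projecting the score on a finite family of functions goes back at least to Pham et al. (1992), and is an instance of score matching (Hyvärinen, 2005). Piecewise polynomial scores have been used to learn gaussian mixtures (Gatmiry et al., 2024; Chen et al., 2024).

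For independent Laplace variables, the approximation bound of Bizeul and Klartag (2025) depends on the dimension. Some dependence is unavoidable, as the 1-Lipschitz function $f=\max_is_i$ shows. Choose $c_n$ with $P(s_i>c_n)=n^{-1/2}$, and condition on all the variables $\min(s_i,c_n)$. This changes a polynomial of fixed degree $k$ by a vanishing fraction of its norm, because each term of its analysis-of-variance decomposition involves at most $k$ variables. It makes $f$ asymptotically constant, because the number of exceedances is concentrated. So $f$, whose variance has a positive limit, is asymptotically uncorrelated with all polynomials of degree $k$.

Our proof needs polynomial approximation only at high noise and under the gaussian distribution. We do not know whether polynomials of $y$ itself, of bounded degree, always achieve (2).

### 5.3 Origin of the tools

The process (5) is the stochastic localization of Eldan (2013), in its filtering form. Lipschitz dependence on the innovations is related to the contractions of Kim and Milman (2012) and Klartag and Putterman (2021), and to the Brownian transport map (Mikulincer and Shenfeld, 2024). Learning a map to a gaussian code was proposed by Chen and Gopinath (2000). Targets like (7) were used by Moran et al. (2020), and (11) is a matching loss in the sense of Auer et al. (1996).

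The proof of Theorem 2 uses the path-length estimate of Otto and Villani (2000). It also uses the link between holomorphic semigroups and low degree found in Pisier (1982) and Mendel and Naor (2014). The new step is to bound the action of the large singular values of the Jacobian by a polynomial, whose expectation is then fixed by the moments of the code.

## 6 Conclusion

For zero-mean log-concave data with a bounded ratio of Poincaré constant to noise variance, the Bayes denoiser can be learned from noisy samples in polynomial time, to any fixed accuracy per component. The same holds under the more general assumptions (A1) and (A2). Orthogonality, independence and noise-free training data are thus not needed for polynomial-time denoising in this class. As in sparse code shrinkage, the denoiser is obtained from a code with little redundancy.

## References

Arora, S., Ge, R., Moitra, A., and Sachdeva, S. (2012). Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. arXiv:1206.5349.

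arXiv:2612.27425. Learning a distribution can be exponentially easier than learning its score. Preprint.

arXiv:2612.44755. Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint.

Auer, P., Herbster, M., and Warmuth, M. (1996). Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems 8*.

Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

Bardet, J.-B., Gozlan, N., Malrieu, F., and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 24.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27.

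Chandrasekaran, G., Gaitonde, J., Moitra, A., and Vasilyan, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.

Chen, S., Kontonis, V., and Shah, K. (2024). Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

Chen, S. S. and Gopinath, R. (2000). Gaussianization. In *Advances in Neural Information Processing Systems 13*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

Gatmiry, K., Kelner, J., and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

Goyal, N., Vempala, S., and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. In *Proc. STOC*.

Hyvärinen, A. (1999). Sparse code shrinkage: Denoising of nongaussian data by maximum likelihood estimation. *Neural Computation*, 11.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6.

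Junge, M., Le Merdy, C., and Xu, Q. (2006). $H^\infty$ functional calculus and square functions on noncommutative $L^p$-spaces. *Astérisque*, 305.

Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354.

Klartag, B. and Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49.

Lewicki, M. and Olshausen, B. (1998). Inferring sparse, overcomplete image codes using an efficient coding framework. In *Advances in Neural Information Processing Systems 10*.

Liptser, R. and Shiryaev, A. (2001). *Statistics of Random Processes I*. Springer, 2nd edition.

Mendel, M. and Naor, A. (2014). Nonlinear spectral calculus and super-expanders. *Publications Mathématiques de l'IHÉS*, 119.

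Mikulincer, D. and Shenfeld, Y. (2024). The Brownian transport map. *Probability Theory and Related Fields*, 190.

Moran, N., Schmidt, D., Zhong, Y., and Coady, P. (2020). Noisier2Noise: Learning to denoise from unpaired noisy data. In *Proc. CVPR*.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173.

Pham, D.-T., Garrat, P., and Jutten, C. (1992). Separation of a mixture of independent sources through a maximum likelihood approach. In *Proc. EUSIPCO*.

Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. *Annals of Mathematics*, 115.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*, 48.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

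## A Proof of Lemma 1

By (A1), every component of $m_t$ has variance at most $\beta$. It therefore suffices to treat small $t$. Write $\theta_t/t=y+\sqrt\tau\,g$, with $\tau=1/t-1\ge1$.

Fix a component of $m_t$, and let $d$ be its $L^2$ distance from the polynomials of degree at most $r$ in $\theta_t$. Assume $d>0$. Let $f(y+\sqrt\tau g)$ be the residual, normalized to unit second moment. The function $f$ has polynomial growth, since $m(t,\cdot)$ does. Put

$$H(y)=E_gf(y+\sqrt\tau g),\qquad c_j=E\nabla^jH(y),\qquad n_j^2=E|\nabla^jH(y)|^2 .$$

We have $EH=0$. Since $m_t=E\{m_1\mid\mathcal F_t\}$, the number $d$ is the covariance of $H(y)$ with the chosen component of $m_1$. By (A1),

$$d\le\beta n_1,\qquad n_j\le|c_j|+\sqrt\beta\,n_{j+1}. \tag{14}$$

The Hermite expansion in $g$ gives $\sum_j\tau^jn_j^2/j!=1$, so that

$$n_{r+1}\le\sqrt{(r+1)!}\;\tau^{-(r+1)/2}. \tag{15}$$

This settles the case $r=0$.

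For $r\ge1$ we bound the $c_j$. Define symmetric tensor polynomials $Q_j$, the Appell polynomials of $y$, by

$$\frac{e^{a^Ty}}{Ee^{a^Ty}}=\sum_j\frac{\langle Q_j(y),a^{\otimes j}\rangle}{j!}.$$

This is legitimate for small $a$, because (A1) implies exponential tails. For $j\ge1$ we have $EQ_j=0$. Moreover, $\nabla\langle T,Q_j\rangle=j\,T(Q_{j-1},\cdot)$ for every symmetric tensor $T$. Induction with (A1) shows that $\langle T,Q_j\rangle$ has $L^2$ norm at most $j!\beta^{j/2}|T|$. By duality, every square-integrable scalar function $\varphi$ satisfies

$$|E\{\varphi(y)Q_j(y)\}|\le j!\,\beta^{j/2}(\operatorname{Var}\varphi(y))^{1/2},\qquad j\ge1. \tag{16}$$

A gaussian change of variables gives

$$\frac{E\{f(y+\sqrt\tau g)\,e^{a^T(y+\sqrt\tau g)-\tau|a|^2/2}\}}{Ee^{a^Ty}}=\frac{E\{H(y+\tau a)\,e^{a^Ty}\}}{Ee^{a^Ty}} .$$

By the orthogonality of $f$ to polynomials, the Taylor terms in $a$ of degree at most $r$ vanish on the left. Hence, for $1\le j\le r$,

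$$\tau^jc_j=-\sum_{i<j}\binom ji\tau^i\operatorname{Sym}E\{\nabla^iH\otimes Q_{j-i}\}.$$

Apply (16) and then (A1) to each entry of $\nabla^iH$. With $n_*=\max_{1\le j\le r}n_j$, this gives $|c_j|\le Cn_*/\tau$, where $C=C(r,\beta)$. Iterating (14), we obtain

$$n_*\le C'(n_*/\tau+n_{r+1}).$$

For $\tau\ge2C'$ it follows that $n_1\le2C'n_{r+1}$. Now (14) and (15) prove the lemma. ∎

## B Proof of Lemma 2

Since $|\hat m_t|\le b$ and $y$ has exponential tails, all moments of any fixed order of $\phi_u$, $Y_u$, $Z(t)$ and $v_t$ are at most $b^{O(1)}$. This holds whatever matrices were found at earlier steps.

**Estimation.** Fix $u$, condition on the earlier batches, and drop the index $u$. By (7), the population version of (11) has gradient

$$\Gamma(G)=\mu G-E\{(m-\pi(G\phi))\phi^T\}.$$

Let $G_*$ be its zero, and let $\hat\Gamma$ be the empirical gradient for a batch of size $T$. Since $|\pi|\le b$, we have $E|\hat\Gamma(G_*)|^2\le b^{O(1)}/T$.

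Strong convexity gives $\mu|G-G_*|\le|\hat\Gamma(G)|+|\hat\Gamma(G_*)|$, and $\Gamma$ is $b^{O(1)}$-Lipschitz. Therefore

$$|\Gamma(G)|\le\mu \tag{17}$$

as soon as both empirical gradients are at most $\mu^2b^{-O(1)}$.

There are at most $L+2+1/\mu$ steps. By Markov's inequality, a batch size $T=(b/\mu)^{O(1)}$ makes $\hat\Gamma(G_*)$ this small at all steps, with probability at least $0.998$. With the same probability, $\hat E|\phi|^2$ and $|\hat\Gamma(0)|$ are at most $(b/\mu)^{O(1)}$ at all steps. Gradient descent from zero then makes $\hat\Gamma(G)$ small enough in $(b/\mu)^{O(1)}$ iterations. We may thus assume (17) at every step.

**Part (a).** For any $G'$, the error $v=m-\pi(G\phi)$ satisfies

$$E|v|^2=E\,v^T(m-G'\phi)+E\,v^T(G'-G)\phi+E\,v^T\big(G\phi-\pi(G\phi)\big).$$

By (17), the second term is

$$\langle\mu G-\Gamma(G),\,G'-G\rangle\le-\tfrac\mu2|G|^2+\mu(1+|G'|)^2 .$$

In the third term, write $v=(\pi(m)-\pi(G\phi))+(m-\pi(m))$. The first part contributes at most zero, because $\pi$ is a projection on a convex set. The second part contributes at most

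$$|G|\,\big(E|\phi|^2\;E(|m|-b)_+^2\big)^{1/2}.$$

By Jensen's inequality, $E(|m|-b)_+^2\le E(|y|-b)_+^2$. Since $E|y|\le\sqrt{\beta n}$, exponential concentration under (A1) bounds this by $Ce^{-cb}$, with constants depending only on $\beta$. For large $b_0$ the third term is therefore at most $\mu|G|\le\mu|G|^2/4+\mu$. Altogether,

$$E|v|^2+\tfrac\mu4|G|^2\le E\,v^T(m-G'\phi)+2\mu(1+|G'|)^2. \tag{18}$$

The Cauchy–Schwarz inequality gives (a).

**Part (b).** Taking $G'=0$ in (18) gives $\mu|G|^2\le E|m|^2+8\mu$. By (17),

$$|E\{v_u\phi_u^T\}|\le\mu|G|+\mu\le b^{O(1)}\sqrt\mu. \tag{19}$$

Let $Q$ be a monomial of degree at most $K$. Let $Q_t(z)$ be the expected value of $Q(Z)$ when $Z(t)=z$ and $\xi$ continues after time $t$ as a Brownian motion. This is a polynomial in $z$ of degree at most $K$, with bounded coefficients, and it solves the backward heat equation. By (9) and Itô's formula,

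$$EQ(Z)-EQ(g)=\sum_{l=0}^L\Delta_l^{-1/2}\int_{I_l}E\{\nabla_lQ_t(Z(t))^Tv_t\}\,dt .$$

Let $u$ be the last fine grid point not exceeding $t$. Replacing $Z(t)$ by $Z(u)$ changes the integrand by at most $b^{O(1)}\sqrt\mu$. We may then replace $v_t$ by $E\{v_t\mid\mathcal F_u\}=v_u$. The result is bounded by (19), which proves (b). ∎

## C Proof of Theorem 2

Choose $p=4q+2$, with $q$ a positive integer, so that

$$4\,(3/4)^{p/2}\sum_i\lambda_i\le\eta. \tag{20}$$

For a function $J$ with values in the $n\times n$ matrices, put

$$[J]_p=\Big(\tfrac1nE\operatorname{tr}\big(J(g)^*J(g)\big)^{p/2}\Big)^{1/p}.$$

**Construction of $P$.** We find a polynomial map $P$ such that

$$\|F(g)-P(g)\|\le\eta,\qquad[\nabla_iP]_p\le\tfrac32\lambda_i\quad\text{for all }i. \tag{21}$$

Let $F=\sum_jF^{(j)}$ be the Hermite expansion by total degree, and let $T_zF=\sum_jz^jF^{(j)}$. The gaussian Dirichlet form gives

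$$\sum_jj\,\|F^{(j)}(g)\|^2=\tfrac1nE|\nabla F(g)|^2\le\sum_i\lambda_i^2 .$$

Thus $\|F(g)-T_\rho F(g)\|^2\le(1-\rho)\sum_i\lambda_i^2$. Fix $\rho\in(0,1)$ so that this is at most $\eta^2/4$.

The operator $T_z$ is a contraction for $[\cdot]_2$ when $|z|\le1$. It is a contraction for $[\cdot]_{2p}$ when $0\le z\le1$, being then a Markov operator. By Stein's interpolation theorem, it is a contraction for $[\cdot]_p$ on

$$\Omega=\{0\}\cup\{e^{-w}:\ w\neq0,\ |\arg w|<1/p\}$$

(Stein, 1970, Ch. III; for matrix values, Junge et al., 2006, Ch. 5). Since $\nabla_iT_zF=zT_z\nabla_iF$, we get $[\nabla_iT_zF]_p\le\lambda_i$ on $\Omega$.

Consequently $z\mapsto T_zF-F^{(0)}$ is bounded on $\Omega$ in the norm

$$\|f(g)\|+\sum_i[\nabla_if]_p/\lambda_i,$$

by a constant $C_1$ that depends only on the $\lambda_i$. It is holomorphic in this norm, because it is bounded and its Hermite coefficients are holomorphic.

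The open set $\Omega$ contains $[0,\rho]$. Let $\psi$ map the unit disc conformally onto a convex neighborhood of $[0,\rho]$ in $\Omega$, with $\psi(0)=0$ and $\psi(w_0)=\rho$. Expand $T_{\psi(w)}F$ in powers of $w$. The partial sum of order $k$ is a linear combination of $F^{(0)},\dots,F^{(k)}$. By Cauchy's estimate, its value at $w_0$ differs from $T_\rho F$ by at most $C_1|w_0|^{k+1}/(1-|w_0|)$ in the above norm.

Choose $k$ to make this at most $\min(\eta,1)/2$, and let $P$ be the real part of the partial sum. Then (21) holds, and $k$ does not depend on $n$ or $F$. Put $K=pk$.

**A polynomial bound for the large singular values.** Let $J_i=\nabla_iP$ and

$$R_i=J_i\big(J_i^TJ_i/4\lambda_i^2\big)^q .$$

Every singular value $d$ of $J_i$ satisfies $d^2\le4\lambda_i^2+d^2(d/2\lambda_i)^{4q}$. Hence, for every vector $V$,

$$|J_iV|\le2\lambda_i|V|+|R_iV|. \tag{22}$$

By (21),

$$\tfrac1nE|R_i(g)|^2\le4\lambda_i^2(3/4)^p. \tag{23}$$

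**Interpolation.** We replace the blocks of $g=(g_0,\dots,g_L)$ by those of $Z$, one at a time. For fixed $i$ and $0\le a\le\pi/2$, put

$$U=(Z_0,\dots,Z_{i-1},\ Z_i\cos a+g_i\sin a,\ g_{i+1},\dots,g_L),$$

$$\dot U=-Z_i\sin a+g_i\cos a,\qquad V=E\{\dot U\mid U\}.$$

These $L+1$ paths together join $g$ to $Z$. With $f=F-P$,

$$\frac d{da}E|f(U)|^2=2E\{f(U)^T\nabla_if(U)\,V\}.$$

By (22) and Jensen's inequality, for almost every $a$,

$$\Big|\frac d{da}\|f(U)\|\Big|\le3\lambda_i\|V\|+\|R_i(U)V\|\le3\lambda_i\|V\|+\|R_i(U)\dot U\|. \tag{24}$$

Consider the last term. After averaging over $g$, the quantity $|R_i(U)\dot U|^2$ is a polynomial in $Z$ of degree at most $K$. The sum of the absolute values of its coefficients is at most $Cn^C$, because $J_i$ has bounded degree and satisfies (21). If $Z$ were standard gaussian, $U$ and $\dot U$ would be independent and standard gaussian. The moment assumption and (23) therefore give, after enlarging $C$,

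$$\|R_i(U)\dot U\|\le2\lambda_i(3/4)^{p/2}+Cn^C\sqrt\zeta. \tag{25}$$

It remains to integrate $\|V\|$. Let $\ell$ be the conditional density of the $i$-th block $U_i$, given $Z_0,\dots,Z_{i-1}$, relative to the standard gaussian. Gaussian integration by parts gives

$$V=-\tan a\;\nabla\log\ell(U_i).$$

Set $\cos a=e^{-r}$, so that $dr=\tan a\,da$ and $r$ is the time of the Ornstein–Uhlenbeck process. Put

$$\kappa(r)=E\log\ell(U_i),\qquad \mathcal I(r)=E|\nabla\log\ell(U_i)|^2 .$$

De Bruijn's identity gives $\kappa'=-\mathcal I$, and the gaussian logarithmic Sobolev inequality gives $\mathcal I\ge2\kappa$. Hence $\sqrt{\mathcal I}\le-(\sqrt{2\kappa})'$, and

$$\int_0^{\pi/2}\|V\|\,da=\int_0^\infty\sqrt{\mathcal I(r)/n}\;dr\le\sqrt{2\kappa_i/n}. \tag{26}$$

Integrate (24), insert (25) and (26), and sum over $i$. Together with (20) and (21), this gives (12). ∎

## D Proof of Theorem 1

Fix an integer $M\ge(1+\Lambda)e^\Lambda$. In this appendix, $C$ denotes constants that depend only on $\beta$ and $\Lambda$, and in particular not on $t_0$.

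By Lemma 1 for $l=0$, and by (6) and $\delta\le t_0^2$ for $1\le l\le L+1$, there is $\omega=C\sqrt{t_0}$ such that

$$\|m_t-m_u\|\le\omega\qquad\text{for }u,t\in[t_{l-1},t_l]. \tag{27}$$

For $0\le l\le L$ put

$$w_l=\Delta_l/t_l,\qquad e_l=\sup_{t\in I_l}\|v_t\| .$$

Then $w_0=1$, $w_l\le\delta$ for $l\ge1$, and $\sum_lw_l\le1+\log(1/t_0)$.

**Step 1. The denoiser as a Lipschitz function of the code.** For $z=(z_0,\dots,z_L)$ define

$$\chi_0=\sqrt{t_0}\,z_0,\qquad\chi_l=\chi_{l-1}+\Delta_l\,m(t_{l-1},\chi_{l-1})+\sqrt{\Delta_l}\,z_l,\qquad F_l(z)=m(t_l,\chi_l).$$

By (A2), the map $\chi_{l-1}\mapsto\chi_l$ has Lipschitz constant at most $(t_l/t_{l-1})e^{\Lambda\Delta_l}$, and $m(t_l,\cdot)$ has constant at most $(1+\Lambda)/t_l$. So $F_l$ depends only on $z_0,\dots,z_l$, and is Lipschitz in $z_i$ with constant

$$\lambda_i=M\sqrt{\Delta_i}/t_i .$$

Comparing the recursion with (8), we find the exact identity

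$$m_{t_l}=F_l(Z+d),\qquad d_i=\Delta_i^{-1/2}\int_{I_i}(\hat m_t-m_{t_{i-1}})\,dt .$$

Since $\|d_i\|\le\sqrt{\Delta_i}\,(e_i+\omega)$,

$$\|m_{t_l}-F_l(Z)\|\le M\sum_{i\le l}w_i(e_i+\omega). \tag{28}$$

This argument also applies to the perfect prediction $\hat m=m$, whose code is standard gaussian. It gives

$$W_2(m_{t_l},F_l(g))\le\sqrt n\,M\omega\sum_iw_i. \tag{29}$$

**Step 2. Choice of the remaining parameters.** Apply Theorem 2 to each $F_l$, with $\eta=\omega$, obtaining polynomials $P_l(z_0,\dots,z_l)$. Let $k$ bound their degrees. Take $K$ large enough for all these applications, and at least $\max(2k,8M+1)$. These choices do not depend on $n$ or on the distribution.

We shall use Lemma 2(a) with three kinds of comparison polynomials: zero, the $P_l$, and the $q_u$ of Lemma 1 with $r=8M+1$ and $u\ge t_0$. Their coefficient matrices have norm at most $b^{O(1)}$. For $P_l$ this follows from (29), which bounds its gaussian $L^2$ norm. For $q_u$, note that $E|q_u(ux+\sqrt u\,g)|^2\le\beta n$. By Markov's inequality, there is then a point $x_0$ with

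$$|x_0|^2\le2\beta n,\qquad E_g|q_u(ux_0+\sqrt u\,g)|^2\le2\beta n .$$

Expanding in Hermite polynomials of $g$ gives the claimed bound, since $u\ge t_0$.

Choose $c_1$ so large that the last terms in Lemma 2(a) and in (12) are at most $\omega$ in all these uses. Here $\zeta$ is given by Lemma 2(b). We may enlarge $c_1$ once more in Step 5, and we choose $b_0$ last. From now on we work on the event of Lemma 2.

**Step 3. Two bounds on the prediction error.** Lemma 1, Lemma 2(a) and (27) give

$$e_0\le3\omega,\qquad e_l\le Ct_l^{4M+1}+2\omega\quad(l\ge1). \tag{30}$$

For the second bound, recall that a Brownian motion with an adapted drift $v$ has divergence at most $\frac12E\int|v_t|^2dt$ from Wiener measure (Lehec, 2013, Proposition 1). Apply this to (9) on $I_i$, conditionally on $\mathcal F_{t_{i-1}}$. By data processing and the convexity of the divergence,

$$\kappa_i\le\tfrac12\,n\Delta_ie_i^2. \tag{31}$$

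Thus $\lambda_i\sqrt{2\kappa_i/n}\le Mw_ie_i$. Combining (12) and (28),

$$\|m_{t_l}-P_l(Z)\|\le4M\sum_{i\le l}w_ie_i+M\omega\sum_iw_i+3\omega .$$

At every fine grid point in $I_{l+1}$, the blocks $Z_0,\dots,Z_l$ are complete. So $P_l(Z)$ is an admissible comparison in Lemma 2(a), and (27) gives

$$e_{l+1}\le\|m_{t_l}-P_l(Z)\|+3\omega .$$

Define

$$\alpha=M\omega\big(1+\log(1/t_0)\big)+6\omega,\qquad S_l=\alpha+4M\sum_{i\le l}w_ie_i .$$

We have shown that

$$\|m_{t_l}-P_l(Z)\|\le S_l\quad(l\le L),\qquad e_{l+1}\le S_l\quad(l<L). \tag{32}$$

**Step 4. Solving the recursion.** By (32),

$$S_{l+1}\le(1+4M\delta)S_l\le(1+\delta)^{4M}S_l .$$

Hence $S_L\le t_j^{-4M}S_j$ for every $j\le L$. On the other hand, (30) and $\sum_{i\le j}w_it_i^{4M+1}\le t_j^{4M+1}$ give $S_j\le C(\alpha+t_j^{4M+1})$. Therefore

$$S_L\le C\big(\alpha\,t_j^{-4M}+t_j\big).$$

For small $t_0$, some grid point $t_j$ lies within a factor of two of $\alpha^{1/(4M+1)}$. With this choice,

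$$S_L\le C\alpha^{1/(4M+1)}. \tag{33}$$

The right side tends to zero with $t_0$, uniformly in $n$ and in the distribution.

**Step 5. The decoder.** Write $P_L=G_Ph$, and let $\mathcal H=E\{h(Z)h(Z)^T\}$. Since $K\ge2k$, Lemma 2(b) gives $|\mathcal H-I|\le b^{O(1)}\sqrt\mu$. By (7),

$$E\hat G=G_P\mathcal H+E\{(m_{t_L}-P_L(Z))\,h(Z)^T\}.$$

By (32), the last matrix has norm at most $\|\mathcal H\|_{\rm op}^{1/2}\sqrt n\,S_L$. Take $c_1$ so large that $\|\mathcal H\|_{\rm op}\le4$ and $|G_P(\mathcal H-I)|\le\omega/2$. By Chebyshev's inequality, a final batch of size $b^{O(1)}$ gives $|\hat G-E\hat G|\le\omega/2$ with probability at least $0.995$. Then $|\hat G-G_P|\le3\sqrt n\,S_L$, and so

$$\|D(g)-P_L(g)\|\le3S_L,\qquad\|D(Z)-P_L(Z)\|\le6S_L. \tag{34}$$

By (27), (32) and (34), we have $\|D(Z)-m_1\|\le8S_L$. The randomness of the encoder is independent of $(x,y)$, so

$$E|D(Z)-x|^2=E|m_1-x|^2+E|D(Z)-m_1|^2\le E|m_1-x|^2+64\,nS_L^2 .$$

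Every $e_i$ is at most $S_L$, so the chain rule and (31) give

$$\mathrm{KL}(Z\,\|\,g)=\sum_i\kappa_i\le nS_L^2/2 .$$

Finally, (27), (29), (34) and $\|F_L(g)-P_L(g)\|\le\omega$ give

$$W_2(D(g),m_1)\le6\sqrt n\,S_L .$$

By (33), we can choose $t_0$, depending only on $\varepsilon$, $\beta$ and $\Lambda$, so that $64S_L^2\le\varepsilon$. This proves (2)–(4). All parameters other than $n$ are now fixed, so the numbers of samples and operations are polynomial in $n$. ∎
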